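# Proximal Adam-Type Methods Are Optimal with Single Samples and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic minimization of a smooth loss plus a lower semicontinuous regularizer, neither of which need be convex. Yun, Lozano and Yang proved that their preconditioned proximal family ProxGen finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples. Their theorem requires bounded stochastic gradients, bounded steps, vanishing momentum and growing minibatches. We remove all four requirements and allow noise that has only a $p$-th moment, $1<p\le2$. With one sample per iteration and no clipping, suitably tuned proximal Adam has complexity $O(\epsilon^{-(3p-2)/(p-1)})$. The same holds for a class of block and full-matrix preconditioners. We prove a matching lower bound for all randomized algorithms that query feasible points. When the preconditioner is built from centered gradients, the bounds also match in their dependence on smoothness, initial gap and noise level, without logarithmic factors.

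## 1 Introduction

Training a model with a structural penalty leads to the problem

$$\min_{\theta\in\Omega}\;F(\theta):=f(\theta)+\mathcal R(\theta).\tag{1}$$

Here $\Omega\subseteq\mathbb R^d$, the loss $f$ is accessed through unbiased gradient estimates, and the regularizer $\mathcal R$ is accessed through its proximal map. Examples of $\mathcal R$ include $\ell_q$ penalties with $0\le q\le1$, quantization penalties, and indicators of closed sets.

When $\mathcal R=0$, the complexity of (1) is known. If the noise has a bounded $p$-th moment, the optimal rate for $\mathbb E\|\nabla f\|$ after $n$ samples is $n^{-(p-1)/(3p-2)}$ [2, 3]. It is attained by clipping [3] and by normalization [4], including normalization of preconditioned steps [5].

The picture for unmodified Adam [6] is less complete. The unclipped bounds of Liu [7] and Pang [8] use randomized stepsizes and vanish for $p>4/3$. Jin, Zhou, Bai and Wang [9] determine the sharp rate for $\mathbb E\|\nabla f\|^2$ under fixed momentum, fixed damping and second-moment parameter $1-1/T$. That rate is suboptimal for every $p<2$ and does not vanish for $p\le6/5$. Kim and Fan [10] study coordinatewise damping constants for Adam under heavy tails.

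A regularizer creates a further difficulty, because the proximal map turns zero-mean noise into bias. Xu, Jin and Yang [11] handle non-convex, non-smooth regularizers with large minibatches. Yun, Lozano and Yang [1] extend this to preconditioned methods. Gao, Rodomanov and Stich [12] show that momentum can replace large batches, assuming finite variance, no preconditioner, and a convex or differentiable regularizer. Recent bounds for adaptive proximal methods still have a noise floor at fixed batch size [13, 14]. For heavy tails, work on composite problems has used clipping [15, 16], Frank–Wolfe steps or normalized steps (see [17] and its references).

**Table 1.** Rates for $\mathbb E\,\mathrm{dist}(0,\widehat\partial F)$ after $n$ samples.

| Work | Regularizer | Preconditioner | Batch size one | Noise | Rate |
|---|---|---|---|---|---|
| [11] | lower semicontinuous | none | no | $p=2$ | $n^{-1/4}$ |
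| [1] | lower semicontinuous | uniformly bounded | no | bounded | $n^{-1/4}$ |
| [12] | convex or differentiable | none | yes | $p=2$ | $n^{-1/4}$ |
| [4] | none | normalized step | yes | $p>1$ | $n^{-\frac{p-1}{3p-2}}$ |
| [9] | none | Adam | yes | $p\ge4/3$ | $\tilde O(n^{-\frac{p-1}{2p}})$ |
| **This paper** | lower semicontinuous | Adam, block, full | yes | $p>1$ | $n^{-\frac{p-1}{3p-2}}$ |

Our contributions are the following.

- We prove a pathwise inequality for every member of ProxGen (Theorem 1). It recovers the bound of [1] without bounded gradients, bounded steps or vanishing momentum. It also gives a guarantee at batch size one (Corollary 1).
- Our main result is the rate $T^{-(p-1)/(3p-2)}$ for Adam-type preconditioners, for every $p\in(1,2]$ (Theorem 2 and Corollary 2). To our knowledge, no proximal Adam-type method was known to attain this rate for $p<2$, even with a convex regularizer.
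- We prove a matching lower bound under our assumptions (Theorem 3).

## 2 The Framework and Its Adam-Type Members

We analyze the algorithm of [1], with the regularization weight absorbed into $\mathcal R$. Norms are Euclidean or spectral, and $\|x\|_A^2=x^{\mathsf T}Ax$.

> **Algorithm 1 (ProxGen [1]).** Fix $\theta_1$, $\delta>0$, and deterministic $\alpha_t>0$, $\rho_t\in[0,1)$. Set $m_0=0$. For $t=1,\dots,T$:
>
> 1. Draw a stochastic gradient $g_t$ at $\theta_t$.
> 2. Set $m_t=\rho_tm_{t-1}+(1-\rho_t)g_t$.
> 3. Choose a symmetric $C_t\succeq0$, which may depend on $g_t$. Set $A_t=(C_t+\delta I)/\alpha_t$.
> 4. Choose, measurably, $\theta_{t+1}\in\arg\min_{\theta\in\Omega}\{\langle m_t,\theta\rangle+\mathcal R(\theta)+\frac12\|\theta-\theta_t\|_{A_t}^2\}$.
>
> Return $\theta_a$, where $a$ is independent and uniform on $\{2,\dots,T+1\}$.

**Momentum schedules.** Fix $\rho\in[0,1)$ and write $\eta=1-\rho$ and $\eta_t=1-\rho_t$. The *plain* schedule is $\eta_t=\eta$. The *corrected* schedule $\eta_t=\eta/(1-\rho^t)$ gives Adam's bias-corrected momentum. For both,

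$$m_t=\sum_{s\le t}w_{t,s}g_s,\qquad w_{t,s}=\eta_t\rho^{t-s},\qquad\sum_{s\le t}w_{t,s}\le1,\qquad\eta\le\eta_t\le\min\{1,\eta+1/t\}.\tag{2}$$

**Examples of preconditioners.** Partition the coordinates into blocks $B$, and write $x_B$ and $C_{t,B}$ for restrictions to a block. We build $C_t$ from either *uncentered* vectors $z_s=g_s$ or *centered* vectors $z_s=g_s-m_{s-1}$. Up to a factor $\rho$, the latter is the centering used by AdaBelief [18].

Let $\beta\in[\rho^2,1)$ and $u_{t,s}=\nu_t\beta^{t-s}$. Take $\nu_t=1-\beta$ with the plain schedule and $\nu_t=(1-\beta)/(1-\beta^t)$ with the corrected one.

- **Adam.** Blocks are single coordinates, and $C_{t,i}=(\sum_su_{t,s}z_{s,i}^2)^{1/2}$. With $z_s=g_s$, the corrected schedule, $\Omega=\mathbb R^d$ and $\mathcal R=0$, Algorithm 1 is exactly the method of [6].
- **Block or full-matrix Adam.** $C_{t,B}=(\sum_su_{t,s}z_{s,B}z_{s,B}^{\mathsf T})^{1/2}$.
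- **Layerwise or global norm.** $C_{t,B}=(\sum_su_{t,s}\|z_{s,B}\|^2)^{1/2}I$.

**Relationship with clipped methods.** Every sample enters $m_t$ at full size, so $m_t$ may have infinite variance. We will show that its noise nevertheless has a small second moment in the random norm defined by $(C_t+\delta I)^{-1}$. The update rule is unchanged, so the closed-form proximal maps of [1] remain available for diagonal $C_t$.

## 3 Convergence Analysis

**Definition 1.** Where $F(\theta)$ is finite, the Fréchet subdifferential $\widehat\partial F(\theta)$ is the set of $v$ such that $F(\theta+x)\ge F(\theta)+\langle v,x\rangle-o(\|x\|)$ as $x\to0$. Elsewhere it is empty. We write

$$S(\theta)=\mathrm{dist}(0,\widehat\partial F(\theta)).$$

As in [1], a random point $\theta$ is *$\epsilon$-stationary* if $\mathbb ES(\theta)\le\epsilon$.

Let $\zeta_t=g_t-\nabla f(\theta_t)$, and let $\mathbb E_{t-1}$ condition on the history before $g_t$ is drawn. In the following conditions $L,\Delta,\sigma>0$.

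**(C-1) Smoothness.** The set $\Omega$ is closed and convex, $f\in C^1(\mathbb R^d)$, and $\nabla f$ is $L$-Lipschitz on $\Omega$. The function $\mathcal R:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous, finite at $\theta_1$, and infinite outside $\Omega$. Also $F(\theta_1)-\inf F\le\Delta$.

**(C-2) Noise.** For some $p\in(1,2]$, we have $\mathbb E_{t-1}\zeta_t=0$ and $\sum_B\mathbb E_{t-1}\|\zeta_{t,B}\|^p\le\sigma^p$.

**(C-3) Growth.** For all $\theta$, $\|\nabla f(\theta)\|^2\le2L\,(F(\theta)-F(\theta_1)+\Delta)$.

**(C-4) Adam-type preconditioner.** Each $C_t$ is block diagonal. There are $\kappa\ge1$ and deterministic $u_{t,s}\ge0$ such that, for every $t$:

- (i) $C_{t,B}^2\succeq\kappa^{-1}\eta_t\rho^{2(t-s)}z_{s,B}z_{s,B}^{\mathsf T}$ for all $s\le t$ and all $B$;
- (ii) $\|C_t\|^2\le\sum_{s\le t}u_{t,s}\|z_s\|^2$, where $\sum_su_{t,s}\le1$ and $(\sum_s\sqrt{u_{t,s}})^2\le\kappa/\eta$.

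Condition (C-2) implies the usual assumption $\mathbb E_{t-1}\|\zeta_t\|^p\le\sigma^p$. The two coincide when $p=2$ or when there is one block. With $k$ blocks, the usual assumption implies (C-2) after multiplying $\sigma$ by $k^{1/p-1/2}$.

If $\Omega=\mathbb R^d$ and both $f$ and $\mathcal R$ are bounded below, then (C-3) holds with $\Delta=F(\theta_1)-\inf f-\inf\mathcal R$, because $\|\nabla f\|^2\le2L(f-\inf f)$. If instead $\|\nabla f\|\le G$, it holds with $\Delta=F(\theta_1)-\inf F+G^2/(2L)$.

Condition (C-4) says that $C_t$ registers an outlier while it remains in the momentum, and forgets it on a comparable time scale. All examples in Section 2 satisfy it with $\kappa=4\max\{1,\eta/(1-\beta)\}$ (Appendix A). In particular, $\kappa=4$ when $\beta=\rho$.

Our first result holds for arbitrary preconditioners. Set $n_0=0$ and define

$$n_t=\rho_tn_{t-1}+(1-\rho_t)\zeta_t,\qquad o_t=\Big(\prod_{s\le t}\rho_s\Big)\nabla f(\theta_1),\qquad V_k=\sum_{t\le k}\|n_t-o_t\|_{A_t^{-1}}^2.$$

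**Theorem 1 (All preconditioners).** *Assume (C-1), $\rho_t\le\rho=1-\eta$ and $\alpha_t\le\eta\delta/(4L)$. On every sample path and for every $k\le T$,*

$$F(\theta_{k+1})\le F(\theta_1)+V_k,\qquad\sum_{t\le k}\frac{S(\theta_{t+1})^2}{\|A_t\|}\le36(\Delta+V_k).\tag{3}$$

*If $\alpha_t=\eta\delta/(4L)$ for all $t$, then*

$$(\mathbb ES(\theta_a))^2\le\frac{144\,\chi L(\Delta+\mathbb EV_T)}{\eta T},\qquad\chi:=1+\frac1{\delta T}\sum_{t\le T}\mathbb E\|C_t\|.\tag{4}$$

**Corollary 1 (Finite variance, one sample).** *Assume (C-1), and (C-2) with $p=2$. Take any $\delta>0$ and any preconditioners. Use the corrected schedule with $\eta=\min\{1,2\sqrt{L\Delta/(\sigma^2T)}\}$ and $\alpha_t=\eta\delta/(4L)$. Then*

$$(\mathbb ES(\theta_a))^2\le36\chi\Big(4\sigma\sqrt{\frac{L\Delta}T}+\frac{4L\Delta+\sigma^2(1+\log T)}T\Big).$$

*Suppose also that (C-3) holds and that $\|C_t\|^2\le\sum_{s\le t}u_{t,s}\|g_s\|^2$ for deterministic nonnegative weights of sum at most one. Then $\chi\le1+(\sigma+2\sqrt{L\Delta})/\delta$. This covers Adam with any $\beta\in[0,1)$.*

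For $p<2$, the second moment of $n_t$ may be infinite, and the structure of $C_t$ becomes essential to our argument.

**Theorem 2 (Main theorem).** *Assume (C-1)–(C-4). Let $\alpha_t=\eta\delta/(4L)$, where*

$$\delta\ge\sigma\eta^{1/2-1/p},\qquad40\,T\eta^{1+p/2}\sigma^p\delta^{2-p}\le L\Delta.\tag{5}$$

*Suppose that one of the following holds.*

- *(a) $z_s=g_s$ and $\delta^2\ge L\Delta$. The schedule is plain, or it is corrected and $\eta T\ge1+\log T$.*
- *(b) $z_s=g_s-m_{s-1}$ and $\delta^2\ge L\Delta/(\eta T)$. The schedule is plain, and $\sum_{t\ge s}u_{t,s}\le1$ for all $s$.*

*Then*

$$\mathbb E\,\mathrm{dist}(0,\widehat\partial F(\theta_a))\le76\sqrt{\frac{\kappa L\Delta}{\eta T}}.$$

*In case (b), (C-3) is needed only at $\theta=\theta_1$.*

To state the resulting rates, put

$$\eta_\star=\Big(\frac{L\Delta}{1600\sigma^2T}\Big)^{\frac p{3p-2}},\qquad\eta_\circ=\Big(\frac{(L\Delta)^{p/2}}{40\sigma^pT}\Big)^{\frac2{p+2}},$$

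$$\mathcal E_T=\sqrt{\frac{L\Delta}T}+\sigma^{\frac p{3p-2}}\Big(\frac{L\Delta}T\Big)^{\frac{p-1}{3p-2}}.$$

**Corollary 2 (Heavy tails, one sample).** *There is a universal constant $c$ for which the following choices satisfy (5) and the respective lower bounds on $\delta$, and give these rates.*

*In case (a), take $\eta=\min\{1,\eta_\star,\eta_\circ\}$ and $\delta=\max\{\sqrt{L\Delta},\,\eta^{-1}\sqrt{L\Delta/T}\}$. Then*

$$\mathbb ES(\theta_a)\le c\sqrt\kappa\,\Big(\mathcal E_T+(\sigma^pL\Delta)^{\frac1{p+2}}\,T^{-\frac p{2p+4}}\Big).$$

*In case (b), take $\eta=\min\{1,\eta_\star\}$ and $\delta=\eta^{-1}\sqrt{L\Delta/T}$. Then*

$$\mathbb ES(\theta_a)\le c\sqrt\kappa\,\mathcal E_T.$$

At $p=2$, the extra term in case (a) equals the second term of $\mathcal E_T$. For $p<2$ it is of lower order, since

$$\frac p{2p+4}-\frac{p-1}{3p-2}=\frac{(2-p)^2}{(2p+4)(3p-2)}.$$

The requirement $\eta T\ge1+\log T$ for the corrected schedule holds for all large $T$.

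**Theorem 3 (Lower bound).** *Let $p\in(1,2]$, $0<\epsilon\le\sqrt{L\Delta/288}$, and*

$$T\le\frac{L\Delta}{2304\,\epsilon^2}\max\Big\{1,\Big(\frac\sigma{30\epsilon}\Big)^{\frac p{p-1}}\Big\}.$$

*There are a dimension $d$ and a compact convex set $\Omega\ni\theta_1=0$ with the following property. Let $\mathcal R$ be the indicator of $\Omega$. Consider any randomized algorithm that makes $T$ stochastic gradient queries in $\Omega$, each with a fresh sample, and returns $\hat\theta\in\Omega$. Then there are a loss and an oracle satisfying (C-1)–(C-3), for every block partition, such that $\mathbb ES(\hat\theta)>\epsilon$.*

Solving for $\epsilon$ gives a lower bound of order $\min\{\sqrt{L\Delta},\mathcal E_T\}$. Thus, with $\beta=\rho$, case (b) is minimax optimal up to a universal constant whenever $\mathcal E_T\le\sqrt{L\Delta}$. Case (a) is optimal in the same sense for all large $T$.

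**Remarks.**

- **(On the theorem of [1].)** Suppose $\|A_t\|\le1/\gamma$ and the noise is centered with conditional variance at most $\sigma^2/b_t$, as in [1]. Orthogonality gives $\sum_t\mathbb E\|n_t-o_t\|^2\le\eta^{-1}(\|\nabla f(\theta_1)\|^2+\sigma^2\sum_tb_t^{-1})$. Hence (3) yields
$$\mathbb ES(\theta_a)^2\le\frac9{\gamma LT}\Big(4L\Delta+\|\nabla f(\theta_1)\|^2+\sigma^2\sum_{t\le T}\frac1{b_t}\Big).$$
This has the form of Theorem 1 of [1], with the stepsize threshold $\eta\delta/(4L)$ in place of $\delta/(3L)$. It also covers the constant momentum used in their experiments.

- **(On the stepsize.)** For constant momentum, the factor $\eta$ in Theorem 1 is necessary. Take $f=L\theta^2/2$, $\mathcal R=-L\theta^2/4$, $C_t=0$, exact gradients and $2\eta/L<\alpha/\delta<2/L$. The linear map $(\theta_t,m_{t-1})\mapsto(\theta_{t+1},m_t)$ has determinant $\rho/(1-\alpha L/(2\delta))>1$. If $\theta_1\ne0$, then $(\theta_1,0)$ and its image span $\mathbb R^2$, so the orbit is unbounded.

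- **(On unregularized Adam.)** Case (a) gives unmodified Adam the optimal exponent for $\mathbb E\|\nabla f\|$ for every $p>1$. This is consistent with the lower bounds of [9], which concern the squared norm and a different tuning. We have not compared this special case with the rates in [10], and we claim no priority for it or for the idea of tuning $\delta$.

- **(On the tuning.)** For large $T$, Corollary 2 uses $\alpha\asymp T^{-1/2}$, $1-\rho\asymp T^{-p/(3p-2)}$ and $\delta\asymp T^{(2-p)/(6p-4)}$. So $\delta$ is of the same order as our bound on the noise contribution to $C_t$. We do not prove the optimal rate for fixed small $\delta$ when $p<2$.

- **(On the techniques.)** Using momentum near one as a gradient estimator follows [19, 20, 12]. Zhu and Huang [21] use the same drift estimate, with a stepsize proportional to $1-\rho$, for deterministic proximal Adam with a convex regularizer. Splitting noise at a threshold is standard in clipping analyses [3]. Centering because $\nabla f$ need not vanish at a solution appears in [15]. The lower bound adapts the probabilistic zero-chains of [2] and the heavy-tail scaling of [3]. The main new step is Lemma 1 in Appendix C, which bounds the noise in a metric that may depend on that same noise.

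## 4 Conclusion

ProxGen needs neither large batches nor bounded gradients. Its Adam-type members attain the optimal heavy-tailed rate with non-convex, non-smooth regularizers, provided that momentum, memory and damping are matched. Our tuning uses $L,\Delta,\sigma,p$ and $T$. Adapting to these parameters is a natural next question.

# Supplementary Materials

## A Examples Satisfying Condition (C-4)

**The schedules.** Both schedules satisfy $\rho_t\eta_{t-1}=\rho\eta_t$ for $t\ge2$. Induction gives the formula for $m_t$ in (2), and likewise $n_t=\sum_sw_{t,s}\zeta_s$. The other claims in (2) are immediate for the plain schedule. For the corrected one, they follow from

$$\eta_t^{-1}=\sum_{j=0}^{t-1}\rho^j,\qquad\eta_t-\eta=\rho^t\eta_t\le1/t.$$

**The preconditioners.** Each example in Section 2 satisfies

$$C_{t,B}^2\succeq u_{t,s}z_{s,B}z_{s,B}^{\mathsf T},\qquad\|C_t\|^2\le\sum_su_{t,s}\|z_s\|^2,\qquad\sum_su_{t,s}\le1.$$

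We claim that $\nu_t\ge\eta_t\min\{1,(1-\beta)/\eta\}$. This is clear for the plain schedule. For the corrected one, use $\nu_t^{-1}=\sum_{j=0}^{t-1}\beta^j$ if $\beta\le\rho$, and $1-\beta^t\le1-\rho^t$ otherwise. Since $\beta\ge\rho^2$, part (i) follows. For part (ii),

$$\Big(\sum_s\sqrt{u_{t,s}}\Big)^2\le\frac{1-\beta}{1-\beta^t}\cdot\frac{(1-\beta^{t/2})^2}{(1-\sqrt\beta)^2}\le\frac4{1-\beta}\le\frac\kappa\eta.$$

With the plain schedule we also have $\sum_{t\ge s}u_{t,s}\le1$, as case (b) requires.

## B Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $\Lambda=4L/\eta$, so that $A_t\succeq\Lambda I$. On $\Omega$ we have $\mathcal R\ge\inf F-f$, and $f$ has a quadratic upper bound with curvature $L<\Lambda$. The proximal objective is therefore coercive and lower semicontinuous, so a minimizer exists.

*Step 1: momentum drift.* Define

$$r_t=\theta_{t+1}-\theta_t,\qquad W_k=\sum_{t\le k}\|r_t\|_{A_t}^2,\qquad D_t=L\sum_{s\le t}\rho^{t-s}\|r_s\|.$$

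The momentum recursion gives

$$m_t=\nabla f(\theta_t)+n_t-o_t+e_t,\tag{6}$$

where $e_1=0$ and $e_t=\rho_t(e_{t-1}+\nabla f(\theta_{t-1})-\nabla f(\theta_t))$. Induction on $t$ and Young's convolution inequality give, respectively,

$$\|e_t\|+L\|r_t\|\le D_t,\qquad\sum_{t\le k}D_t^2\le\frac{L^2}{\eta^2}\sum_{t\le k}\|r_t\|^2\le\frac{\Lambda W_k}{16}.\tag{7}$$

*Step 2: descent.* Comparing the proximal objective at $\theta_{t+1}$ and $\theta_t$ gives

$$\mathcal R(\theta_{t+1})-\mathcal R(\theta_t)\le-\langle m_t,r_t\rangle-\tfrac12\|r_t\|_{A_t}^2.$$

Add the smoothness inequality for $f$ and use (6) and (7):

$$F(\theta_{t+1})-F(\theta_t)\le-\tfrac12\|r_t\|_{A_t}^2+\|n_t-o_t\|_{A_t^{-1}}\|r_t\|_{A_t}+D_t\|r_t\|.$$

By (7) and Cauchy–Schwarz, $\sum_{t\le k}D_t\|r_t\|\le W_k/4$. Summing over $t$ yields

$$-\Delta\le F(\theta_{k+1})-F(\theta_1)\le-\tfrac14W_k+\sqrt{V_kW_k}=V_k-\big(\tfrac12\sqrt{W_k}-\sqrt{V_k}\big)^2.$$

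This proves the first part of (3). It also gives $\sqrt{W_k}\le2\sqrt{V_k}+2\sqrt{\Delta+V_k}$, so

$$W_k\le16(\Delta+V_k).\tag{8}$$

*Step 3: stationarity.* By Fermat's rule and the exact sum rule for a differentiable summand,

$$v_t:=\nabla f(\theta_{t+1})-m_t-A_tr_t\in\widehat\partial F(\theta_{t+1}).$$

By (6) and (7),

$$\|v_t\|_{A_t^{-1}}\le D_t/\sqrt\Lambda+\|n_t-o_t\|_{A_t^{-1}}+\|r_t\|_{A_t}.$$

Minkowski's inequality, (7) and (8) now give

$$\Big(\sum_{t\le k}\|v_t\|_{A_t^{-1}}^2\Big)^{1/2}\le\tfrac54\sqrt{W_k}+\sqrt{V_k}\le6\sqrt{\Delta+V_k}.$$

Since $S(\theta_{t+1})^2\le\|A_t\|\,\|v_t\|_{A_t^{-1}}^2$, the second part of (3) follows.

Finally, Cauchy–Schwarz over both time and probability gives

$$(\mathbb ES(\theta_a))^2\le T^{-2}\Big(\sum_t\mathbb E\|A_t\|\Big)\cdot36(\Delta+\mathbb EV_T).$$

When $\alpha_t=\eta\delta/(4L)$, we have $\sum_t\mathbb E\|A_t\|=\Lambda\chi T$. This proves (4). ∎

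**Proof of Corollary 1.** The corrected schedule has $\rho_1=0$, so $o_t=0$ for $t\ge1$. Orthogonality and (2) give $\mathbb E\|n_t\|^2\le\sigma^2\sum_sw_{t,s}^2\le\sigma^2\eta_t$. Hence

$$\mathbb EV_T\le\frac{\eta\sigma^2}{4L}(\eta T+1+\log T).$$

Substituting this and the value of $\eta$ into (4) proves the first claim.

Since $1+\log T\le2\sqrt T$, we also have $\mathbb EV_T\le\Delta+\sigma\sqrt{\Delta/L}$. By (C-3) and (3),

$$\mathbb E\|g_s\|^2\le\sigma^2+2L(\Delta+\mathbb EV_T)\le(\sigma+2\sqrt{L\Delta})^2.$$

Jensen's inequality gives the bound on $\chi$. ∎

## C Proofs of Theorem 2 and Corollary 2

**Lemma 1 (Noise in a dependent metric).** *Let $X_1,\dots,X_t$ be martingale differences with $\sum_B\mathbb E_{s-1}\|X_{s,B}\|^p\le\delta^p\pi_s$, where the $\pi_s$ are deterministic and $\sum_s\pi_s\le1$. Let $U_s$ be predictable, and put $Y_s=X_s+U_s$. Let $H\succeq\delta I$ be any random symmetric block-diagonal matrix with $H_B^2\succeq Y_{s,B}Y_{s,B}^{\mathsf T}$ for all $s$ and $B$. Then*

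$$\mathbb E\Big\|\sum_sX_s\Big\|_{H^{-1}}^2\le16Q,\qquad Q:=\sum_s\pi_s(\delta+\mathbb E\|U_s\|).$$

*Proof.* We may assume $Q<\infty$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. For adapted square-integrable vectors $Z_s$, subtracting conditional means and using orthogonality gives

$$\Big\|\sum_sZ_s\Big\|_{L^2}\le\Big(\sum_s\mathbb E\|Z_s\|^2\Big)^{1/2}+\sum_s\|\mathbb E_{s-1}Z_s\|_{L^2}.\tag{9}$$

Note also that $\sqrt\delta\sum_s\pi_s\le\sqrt Q$, because $\sum_s\pi_s\le1$.

Split $X_s=X_s'+X_s''$, where $X_s'$ keeps the blocks of norm at most $\delta$ and $X_s''$ keeps the others. The moment assumption implies

$$\mathbb E_{s-1}\|X_s'\|^2\le\delta^2\pi_s,\qquad\sum_B\mathbb E_{s-1}\|X_{s,B}''\|\le\delta\pi_s.\tag{10}$$

*Small blocks.* Since $\mathbb E_{s-1}X_s'=-\mathbb E_{s-1}X_s''$, we have $\|\mathbb E_{s-1}X_s'\|\le\delta\pi_s$. By $H\succeq\delta I$ and (9),

$$\Big(\mathbb E\Big\|\sum_sX_s'\Big\|_{H^{-1}}^2\Big)^{1/2}\le\Big(\delta\sum_s\pi_s\Big)^{1/2}+\sqrt\delta\sum_s\pi_s\le2\sqrt Q.$$

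*Large blocks.* Conjugating the hypothesis on $H_B^2$ by $H_B^{-1}$ shows that $\|H_B^{-1}Y_{s,B}\|\le1$. Hence $\|H_B^{-1}X_{s,B}\|\le1+\|U_s\|/\delta$. Since $X_{s,B}''$ is either $X_{s,B}$ or zero,

$$\|X_{s,B}''\|_{H_B^{-1}}\le Z_{s,B}:=\min\Big\{\frac{\|X_{s,B}''\|}{\sqrt\delta},\ \sqrt{\|X_{s,B}''\|\,(1+\|U_s\|/\delta)}\Big\}.$$

The vector $Z_s=(Z_{s,B})_B$ does not involve $H$ and is adapted. The triangle inequality within each block gives

$$\Big\|\sum_sX_s''\Big\|_{H^{-1}}\le\Big\|\sum_sZ_s\Big\|.$$

By (10), the second entry of the minimum gives $\mathbb E\|Z_s\|^2\le\pi_s(\delta+\mathbb E\|U_s\|)$. The first entry gives $\|\mathbb E_{s-1}Z_s\|\le\sqrt\delta\,\pi_s$. So (9) yields $\|\sum_sZ_s\|_{L^2}\le2\sqrt Q$.

Adding the two contributions and squaring proves the lemma. ∎

**Proof of Theorem 2.** Define

$$\Pi=\eta^{p/2-1}(\sigma/\delta)^p,\qquad h_s=z_s-\zeta_s,\qquad\mu_k=1+\mathbb EV_k/\Delta.$$

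The vectors $h_s$ are predictable. The sequence $\mu_k$ is nondecreasing, with $\mu_0=1$. Condition (5) says that

$$\Pi\le1,\qquad40\,\eta^2T\delta^2\Pi\le L\Delta.\tag{11}$$

In view of (4), it suffices to bound $\mu_T$ and $\chi$.

*Step 1: momentum noise.* Fix $t$. Put $c_s=\sqrt{\eta_t/\kappa}\,\rho^{t-s}$ and

$$X_s=c_s\zeta_s,\qquad U_s=c_sh_s,\qquad H=C_t+\delta I.$$

Then $n_t=\sqrt{\kappa\eta_t}\sum_sX_s$. Since $H^2\succeq C_t^2$, condition (C-4)(i) gives the matrix hypothesis of Lemma 1. Since $\eta_t\ge\eta$ and $1<p\le2$,

$$(c_s\sigma/\delta)^p\le\kappa^{-1/2}\,\Pi\,w_{t,s}=:\pi_s,\qquad\sum_s\pi_s\le1.$$

Apply Lemma 1, and use $c_s\le\kappa^{-1/2}$ and $A_t^{-1}=\frac{\eta\delta}{4L}H^{-1}$:

$$\mathbb E\|n_t\|_{A_t^{-1}}^2\le\frac{4\eta\delta\Pi}L\,\eta_t\Big(\sqrt\kappa\,\delta+\sum_{s\le t}w_{t,s}\mathbb E\|h_s\|\Big).\tag{12}$$

*Step 2: the predictable parts.* We claim that for every $1\le k\le T$,

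$$\sum_{t\le k}\eta_t\le2\eta T,\qquad\sum_{t\le k}\eta_t\sum_{s\le t}w_{t,s}\mathbb E\|h_s\|\le5\eta T\delta\sqrt{\mu_{k-1}}.\tag{13}$$

The first bound follows from (2) and the hypothesis on the schedule.

In case (a), $h_s=\nabla f(\theta_s)$. By (C-3) and (3),

$$\mathbb E\|h_s\|^2\le2L\Delta\mu_{s-1}\le2\delta^2\mu_{s-1}.\tag{14}$$

This gives (13), since $2\sqrt2\le5$.

In case (b), $h_s=\nabla f(\theta_s)-m_{s-1}$. Put $\tilde h_s=h_s+n_{s-1}$. By (6) and (7),

$$\|\tilde h_s\|\le\|o_{s-1}\|+D_{s-1},$$

where $o_0=\nabla f(\theta_1)$ and $D_0=0$. Using $\|\nabla f(\theta_1)\|^2\le2L\Delta$, (7) and (8), we obtain

$$\sum_{s\le k}\mathbb E\|\tilde h_s\|^2\le\frac{4L\Delta}\eta+\frac{8L\Delta\mu_{k-1}}\eta\le12\,T\delta^2\mu_{k-1}.\tag{15}$$

By convexity, $\mathbb E\|n_{s-1}\|^p\le\sigma^p$, so $\mathbb E\|n_{s-1}\|\le\sigma\le\delta$. The plain schedule has $\eta_t=\eta$ and $\sum_{t\ge s}w_{t,s}\le1$. The double sum in (13) is therefore at most

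$$\eta\sum_{s\le k}\mathbb E\|h_s\|\le\eta T\delta\big(1+\sqrt{12\mu_{k-1}}\big)\le5\eta T\delta\sqrt{\mu_{k-1}}.$$

*Step 3: closing the recursion.* The initialization error satisfies

$$2\sum_{t\ge1}\|o_t\|_{A_t^{-1}}^2\le\frac{\eta\Delta\rho^2}{1-\rho^2}\le\frac\Delta2.$$

Combine this with (11)–(13):

$$\mu_k\le\frac32+\frac{8\eta^2T\delta^2\Pi}{L\Delta}\big(2\sqrt\kappa+5\sqrt{\mu_{k-1}}\big)\le\frac32+\frac25\sqrt\kappa+\sqrt{\mu_{k-1}}.$$

If $\mu_{k-1}\le4\sqrt\kappa$, the right side is at most $3.9\sqrt\kappa$. By induction, every $\mu_k$ is finite and

$$\mu_T\le4\sqrt\kappa.\tag{16}$$

*Step 4: size of the preconditioner.* Hölder's inequality and (C-4)(ii) give

$$\sum_su_{t,s}^{p/2}\le\Big(\sum_su_{t,s}\Big)^{p-1}\Big(\sum_s\sqrt{u_{t,s}}\Big)^{2-p}\le(\kappa/\eta)^{1-p/2}.$$

Let $y_s$ be any random vectors with $\mathbb E\|y_s\|^p\le\sigma^p$. The $\ell_2$ norm is at most the $\ell_p$ norm, so Jensen's inequality and (5) give

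$$\mathbb E\Big(\sum_su_{t,s}\|y_s\|^2\Big)^{1/2}\le\sigma(\kappa/\eta)^{1/p-1/2}\le\sqrt\kappa\,\delta.\tag{17}$$

In case (a), write $z_s=\zeta_s+h_s$. Minkowski's inequality, (14), (16) and (17) give

$$\mathbb E\|C_t\|\le\sqrt\kappa\,\delta+\delta\sqrt{2\mu_T}\le4\sqrt\kappa\,\delta.$$

In case (b), write $z_s=\zeta_s-n_{s-1}+\tilde h_s$ and apply (17) to the first two terms. For the third, use Jensen's inequality, $\sum_{t\ge s}u_{t,s}\le1$ and (15). This gives

$$\frac1T\sum_t\mathbb E\|C_t\|\le2\sqrt\kappa\,\delta+\delta\sqrt{12\mu_T}\le9\sqrt\kappa\,\delta.$$

In both cases $\chi\le10\sqrt\kappa$. By (4) and (16),

$$(\mathbb ES(\theta_a))^2\le5760\,\frac{\kappa L\Delta}{\eta T},$$

and $5760<76^2$. ∎

**Proof of Corollary 2.** In both cases $\eta\le\eta_\star$ and $\delta\ge\eta^{-1}\sqrt{L\Delta/T}$. Hence

$$\Pi^{1/p}\le\sigma\,\eta^{\frac{3p-2}{2p}}\sqrt{T/(L\Delta)}\le\tfrac1{40},$$

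and in particular $\Pi\le1/40$.

If $\delta=\eta^{-1}\sqrt{L\Delta/T}$, then $\eta^2T\delta^2=L\Delta$, and (11) holds. Otherwise we are in case (a) with $\delta=\sqrt{L\Delta}$, where the second inequality of (5) is exactly $\eta\le\eta_\circ$. The lower bounds on $\delta$ in (a) and (b) hold by construction. It remains to apply Theorem 2 with

$$\sqrt{\frac{L\Delta}{\eta_\star T}}=(40\sigma)^{\frac p{3p-2}}\Big(\frac{L\Delta}T\Big)^{\frac{p-1}{3p-2}},\qquad\sqrt{\frac{L\Delta}{\eta_\circ T}}=(40\sigma^pL\Delta)^{\frac1{p+2}}\,T^{-\frac p{2p+4}}.$$

∎

## D Proof of Theorem 3

Set

$$N=\Big\lfloor\frac{L\Delta}{288\epsilon^2}\Big\rfloor,\qquad q=\min\Big\{1,\Big(\frac{30\epsilon}\sigma\Big)^{\frac p{p-1}}\Big\},\qquad K=4N(T+1),\qquad\ell=\frac{48\epsilon}L.$$

Then $N\ge L\Delta/(576\epsilon^2)$, so $T\le N/(4q)$.

**The instance.** Let

$$\Omega_0=\Big\{x\in[0,\infty)^{N\times K}:\ \sum_jx_{k,j}\le1\text{ for every }k\Big\},\qquad\Omega=\ell\,\Omega_0.$$

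Draw hidden indices $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,K\}$. Write $y_k=x_{k,j_k}$, with $y_0=1$ and $y_{N+1}=0$. With $\Psi(u)=\max\{2u-1,0\}^2$, define

$$\phi_k(x)=-\Psi(y_{k-1})\,y_k,\qquad\phi=\sum_{k=1}^N\phi_k,\qquad f(\theta)=3\epsilon\ell\,\phi(\theta/\ell).$$

On $[0,1]$ we have $0\le\Psi\le1$ and $0\le\Psi'\le4$, and $\Psi'$ is $8$-Lipschitz. Moreover,

$$\partial\phi/\partial y_k=-\Psi(y_{k-1})-\Psi'(y_k)\,y_{k+1}.$$

This derivative is Lipschitz in $y_{k-1},y_k,y_{k+1}$ with constants $4,8,4$. So on $\Omega_0$ the gradient $\nabla\phi$ is $16$-Lipschitz, $\|\nabla\phi\|^2\le25N$, and $-N\le\phi\le0=\phi(0)$.

It follows that on $\Omega$ the gradient $\nabla f$ is $L$-Lipschitz, $f\ge-\Delta/2$, and $\|\nabla f\|^2\le225N\epsilon^2\le L\Delta$. Thus (C-1) and (C-3) hold.

**Points with $y_N<1$ are not stationary.** Let $k\ge1$ be the first index with $y_k<1$. Then $\partial\phi/\partial y_k\le-1$, and the other partial derivatives in row $k$ vanish.

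If another entry of row $k$ is positive, move mass from it to entry $j_k$. Otherwise simply increase entry $j_k$. Either move is a feasible direction of norm at most $\sqrt2$ along which $f$ has derivative at most $-3\epsilon$. By Definition 1,

$$y_N<1\quad\Longrightarrow\quad S(\ell x)\ge3\epsilon/\sqrt2.\tag{18}$$

**The oracle.** Put $k(x)=1+\max\{0\le k\le N:y_k>1/2\}$ and $\phi_{N+1}=0$. At $\theta=\ell x$, draw a fresh $\omega\sim\mathrm{Bernoulli}(q)$ and return

$$g=3\epsilon\Big(\sum_{1\le k<k(x)}\nabla\phi_k(x)+\frac\omega q\,\nabla\phi_{k(x)}(x)\Big).$$

This is unbiased, because $\nabla\phi_k(x)=0$ for $k>k(x)$. If $q=1$, there is no noise. If $q<1$, then $\|\nabla\phi_k\|_1\le5$ gives, for every partition,

$$\sum_B\mathbb E\|\zeta_B\|^p\le\mathbb E\|\zeta\|_1^p\le(15\epsilon)^p\cdot2q^{1-p}\le\sigma^p.$$

Thus (C-2) holds.

**Each success reveals at most one index.** Let $N_t=\omega_1+\dots+\omega_t$, and regard the output as query $T+1$. Run the algorithm, with the same seed and the same $\omega_t$, against a surrogate oracle. At query $t$, this oracle replaces $k(x)$ by

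$$1+\max\{0\le k\le\min(N,N_{t-1}):\ y_k>1/2\}.$$

Condition on the seed and on all $\omega_t$. The function $\phi_k$ involves only $j_{k-1}$ and $j_k$. By induction, the first $t$ surrogate answers therefore depend only on the indices $j_k$ with $k\le N_t$. So query $t$ of the surrogate run is independent of every $j_k$ with $k>N_{t-1}$.

Each row of a point in $\Omega_0$ has at most one entry above $1/2$. For each $k>N_{t-1}$, query $t$ thus has $y_k>1/2$ with probability at most $1/K$. By a union bound, with probability at least $1-N(T+1)/K=3/4$ this happens for no such pair $(t,k)$. On that event the two oracles give the same answers, and the two runs coincide.

By Markov's inequality, $\mathbb P(N_T\ge N)\le qT/N\le1/4$. Hence, with probability at least $1/2$, the true output has $y_N\le1/2$. By (18),

$$\mathbb ES(\hat\theta)\ge\frac{3\epsilon}{2\sqrt2}>\epsilon.$$

This expectation includes the average over $j_1,\dots,j_N$, so the inequality holds for some fixed choice of the indices. ∎
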